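# Model Selection against an Oblivious Adversary Costs Only a Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bandit learner competes with a small benchmark and a large one, the exploration needed for the large one can ruin its guarantee for the small one. Qian and Wei (2026) and Zhang (2026) showed that this conflict disappears for switching benchmarks if the adversary is oblivious, while Marinov and Zimmert (2021) showed that it persists for some policy classes. We give a general principle. Against an oblivious adversary, the learner only has to pay for *testing* whether the large benchmark has been better, and the test need not find a better policy. This holds for any nested benchmarks and any feedback that includes the learner's own loss. For static and dynamic regret we also prove the converse, which characterizes their simultaneous achievability in every model of non-stationarity closed under subsequences.

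Testing can be polynomially cheaper than learning. For randomized linear policies on $d$-dimensional sub-Gaussian contexts, we obtain expected regret $\widetilde O(\sqrt{dT})$ together with expected static regret $\widetilde O(\sqrt T)$. Requiring the static bound with high probability raises the first bound to $\widetilde\Omega(\min\{T,d\sqrt T\})$. Our algorithm switches to the large benchmark after a random number of alarms, so that negative regret in the runs that switch early pays for the runs that switch too late.

## 1 Introduction

An adversarial bandit algorithm is usually tuned to one benchmark. Competing with the best of $A$ arms over $T$ rounds costs regret $\widetilde O(\sqrt{AT})$. Competing with a richer benchmark, such as a class of policies or the best arm of each round, takes more exploration, and this exploration also adds to the regret against the best arm. Model selection asks for one algorithm that keeps both guarantees.

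Two opposite answers are known. Marinov and Zimmert (2021) constructed policy classes $\Pi$ for which regret $B$ against a single arm forces regret $\widetilde\Omega(T\log|\Pi|/B)$ against $\Pi$. They also ruled out simultaneous optimality for switching benchmarks when the adversary is adaptive. For an oblivious adversary, Qian and Wei (2026) obtained optimal static and dynamic regret together, assuming deterministic losses and a known number of changes. Zhang (2026) then obtained expected regret $\widetilde O(\sqrt{SAT})$ against sequences with $S$ pieces, for all $S$ at once. These algorithms are specific to switching, and they do not tell us which answer applies to another benchmark.

Stochastic problems have a simple recipe: run the cheap algorithm, test whether the large benchmark is better, and switch if it is. The recipe is powerful because testing can be much cheaper than learning (Foster et al., 2019). Against an adversary it seems useless. A test describes the past, and the advantage it detects may end just as the learner starts paying to learn. Accordingly, the algorithms above first find better actions and then spend the resulting negative regret on exploration.

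We therefore ask: *must the learner find a better policy, or is it enough to detect that one exists?*

We show that detection is enough for expected regret against an oblivious adversary. Theorem 3 turns base algorithms and tests into a model selection algorithm whose overhead is the cost of the tests. For static and dynamic regret, Theorem 2 shows that a cheap test is also necessary.

For contextual bandits, Theorem 4 replaces the term $T\log|\Pi|/B$ by $\gamma T/B$, where $\gamma$ is the price of testing the class. This term does not grow when the benchmark is allowed to switch policies. For randomized linear policies the price is $\sqrt d$ rather than $d$, which gives regret $\widetilde O(\sqrt{SdT})$ for all $S$ and $d$ simultaneously. For benchmarks generated by a hidden Markov model, the price depends on the logarithm of the number of states, however long the benchmark's description is. The bound of Zhang (2026) is a special case, up to logarithmic factors.

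The principle has a sharp limit. By Theorem 1, it fails by a polynomial factor against adaptive adversaries, and it also fails against oblivious adversaries if the guarantee must hold with high probability. Multiple benchmarks therefore separate expected from high-probability regret, in addition to separating oblivious from adaptive adversaries.

Our main tool is a randomized commitment rule related to ski rental (Karlin et al., 1994; Banerjee et al., 2024). As in Qian and Wei (2026), negative regret pays for exploration. Here the payment comes from other realizations of the learner's randomness. Appendix A discusses further related work.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, $\iota=\log(2T)$ and $K=\lceil\log_2(2T)\rceil$. The letter $C$ denotes absolute constants, and $\widetilde O,\widetilde\Omega$ hide powers of $\iota$. Maxima over time include time $0$.

**Problem setup.** There are $A\ge2$ actions and at most $T\ge2$ rounds. A round consists of a context $x_t$ and a distribution over outcomes. An outcome assigns to each action a loss $\ell_t(a)\in[0,1]$ and a feedback that includes this loss. Outcomes are independent across rounds, and $c_t(a)=\mathbb E\ell_t(a)$. The learner sees $x_t$, plays $a_t$, and receives the feedback of $a_t$. Deterministic losses are a special case. Each context carries its original time stamp in $[T]$.

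A *model* is a set of sequences of rounds that is closed under taking subsequences. Examples are all sequences, sequences with at most $S-1$ changes, and sequences with bounded variation. An oblivious adversary picks a sequence from the model in advance. The learner knows the model and $T$, but is not told when the sequence ends. Guarantees must hold for every sequence in the model, so they apply to every prefix.

A policy $\pi$ maps contexts to distributions over actions, and $c_t(\pi)$ is its mean loss. Define
$$\mathrm{Reg}_k(\pi)=\sum_{t\le k}\big(c_t(a_t)-c_t(\pi)\big),\qquad \mathrm{DReg}_k=\sum_{t\le k}\big(c_t(a_t)-\min_a c_t(a)\big).$$
We write $\mathrm{SReg}_k(a)$ for the regret against the constant policy $a$, and $\mathrm{SReg}_k=\max_a\mathrm{SReg}_k(a)$. We omit $k$ at the end of the sequence. A *$\rho$-learner* for a class $\Pi$ is an algorithm with $\mathbb E\max_k\mathrm{Reg}_k(\pi)\le\rho$ for each $\pi\in\Pi$.

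Several procedures below may stop by raising an *alarm*. We write $\tau$ for the round of the alarm, or for the last round if there is none.

**Paper organization.** Section 3 shows what is impossible with high probability, and Section 4 explains what changes in expectation. Section 5 treats static and dynamic regret. Section 6 gives the general algorithm and its applications.

## 3 A Lower Bound for High Probability and for Adaptive Adversaries

Consider two arms $\{0,1\}$ with bandit feedback. The contexts are independent random vectors with entries in $[-1,1]$, and they satisfy $\mathbb E e^{\langle\theta,x_t\rangle}\le e^{\|\theta\|^2/2}$ for all $\theta$. An oblivious adversary sees all the contexts and then fixes arbitrary losses.

Let $\phi$ denote clipping to $[-1,1]$, and let $\pi_\theta$ play arm 1 with probability $(1+\phi(\langle\theta,x\rangle))/2$. Put $\beta=1/(200\sqrt\iota)$. The class $\mathrm{Lin}_d$ consists of the policies $\pi_\theta$ with $\|\theta\|\le\beta$ and $\theta$ supported on the first $d$ coordinates.

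**Theorem 1.** *Let $C\iota^8\le d\le T$, and let the contexts be uniform on $\{\pm1\}^d$. Suppose an algorithm has expected regret at most $R$ against $\mathrm{Lin}_d$ for every oblivious adversary. Then $R=\widetilde\Omega(\sqrt{dT})$. Moreover:*

*(a) If $\Pr(\mathrm{SReg}>B)\le\delta$ for every oblivious adversary, then $R=\widetilde\Omega(\min\{T,\ dT/B,\ \sqrt{dT/\delta}\})$.*

*(b) If $\mathbb E\,\mathrm{SReg}(0)\le B$ for every adaptive adversary, then $R=\widetilde\Omega(\min\{T,\ dT/B\})$.*

*Proof sketch.* The full proof is in Appendix C. Ignore logarithms. Arm 1 is worse than arm 0 by $\Delta$ on average, but a hidden $\pi_\theta$ beats arm 0 by $\Delta$ per round. The first $n=d/\Delta^2$ pulls of arm 1 reveal little about $\theta$, so together they lose $d/\Delta$. A learner that avoids these pulls has regret $\Delta T$. A learner that makes them is behind arm 0 for at least $n/2$ rounds. An adaptive adversary freezes the game during that period by making the two arms equal. An oblivious adversary freezes it at a random time and succeeds with probability about $n/T$. ∎

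Thus static regret $\widetilde O(\sqrt T)$ with confidence $1-1/d$ forces $R=\widetilde\Omega(\min\{T,d\sqrt T\})$. In this example, the learner cannot collect negative regret before it has paid the full cost of learning.

## 4 Opportunities in Expectation

Imagine that an alarm rings whenever the large benchmark has gained another $r$ over the small one. Suppose that switching to the large algorithm costs $\rho$. Switching at a fixed alarm is unsafe, because that alarm may be the last. However, switching at any alarm *other than the last* gains at least $r-\rho$.

The learner should therefore hide the alarm at which it switches. The first alarm must be very unlikely, since it may be the only one. Each later alarm can be about as likely as all earlier ones together, since their gains cover its risk. The probabilities can then double, and $O(\log T)$ alarms suffice. Throughout the paper, $J$ is drawn independently of everything else from
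$$\Pr(J=j)=w_j=\frac{2^{j-1}}{2^K-1},\qquad j\in[K]. \tag{1}$$

**Lemma 1.** *Call some sequences good, and suppose a procedure raises an alarm with probability at most $1/T$ on every sequence that is not good. Restart the procedure after each alarm. Let $Q$ be the probability that the $J$-th alarm occurs. Let $f$ be the probability that it occurs and the remaining sequence is good. Then $Q\le2f+3/T$.*

*Proof.* Define $q_j$ and $f_j$ in the same way for the $j$-th alarm. Conditioned on the past, run $j+1$ faces a fixed suffix, so $q_{j+1}\le f_j+1/T$. Since $w_1\le1/T$ and $w_{j+1}=2w_j$,
$$Q=\sum_{j\le K} w_jq_j\le w_1+2\sum_{j<K}w_jq_{j+1}\le 2f+3/T.\qquad∎$$

So an alarm that certifies only the past is followed by a good future about half of the time. The argument needs obliviousness because it compares different values of $J$ on the same sequence.

## 5 Warm-Up: Characterizing Simultaneous Static and Dynamic Regret

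Define
$$\Gamma_k(a)=\sum_{t\le k}\big(c_t(a)-\min_{a'}c_t(a')\big)=\mathrm{DReg}_k-\mathrm{SReg}_k(a),$$
which is nondecreasing in $k$. The *gap* of a sequence is $\Gamma=\min_a\Gamma(a)$, the distance between the two benchmarks. A *$(B,r,R)$ gap test* is a procedure with three properties:

- $\mathbb E\,\mathrm{SReg}_\tau(a)\le B$ for all $a$.
- If $\Gamma<r$, it raises an alarm with probability at most $1/T$.
- If $\Gamma\ge R$, it raises an alarm with probability at least $1-1/T$.

**Theorem 2.** *Fix any model and let $\sqrt{AT}\le B\le\rho\le T$.*

*(a) Suppose some algorithm has $\mathbb E\,\mathrm{DReg}\le\rho$ and there is a $(B,2\rho,R)$ gap test. Then one algorithm has $\mathbb E\,\mathrm{SReg}\le KB+3$ and $\mathbb E\,\mathrm{DReg}\le K(B+R+2)+\rho$.*

*(b) Suppose one algorithm has $\mathbb E\,\mathrm{SReg}\le B$ and $\mathbb E\,\mathrm{DReg}\le\rho$. Then there is an $(O(B\iota^2),\,2\rho,\,O(\rho\iota^2))$ gap test.*

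Up to logarithmic factors, the pair $(B,\rho)$ is therefore achievable exactly when $\rho$ is achievable alone and the gap can be tested at scale $\rho$ with static regret $B$. We prove (a) here and (b) in Appendix D.

> **Algorithm 1 (Warm-up).** Draw $J$ from (1). Run the gap test, restarting it after each alarm. After the $J$-th alarm, run the dynamic regret algorithm until the end.

*Proof of (a).* Call a sequence good if its gap is at least $2\rho$. Against a fixed arm, the tests contribute expected regret at most $KB$. After the switch, the static regret is at most the dynamic regret minus the gap of the remaining sequence. By Lemma 1, this part has expectation at most $\rho Q-2\rho f\le3\rho/T\le3$. The best arm is not random, so the static bound follows.

For dynamic regret, consider one run of the test, conditioned on its starting round. Take the shortest prefix of its input with gap at least $R$, or the whole input if there is none. The best arm $a$ on this prefix has $\Gamma(a)\le R+1$, so the run has expected dynamic regret at most $B+R+1$ there. It continues past the prefix with probability at most $1/T$, which adds at most $1$. There are at most $K$ runs, and the final algorithm adds at most $\rho$. ∎

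## 6 General Algorithm

To handle many benchmarks, we test each class against the actions that the current algorithm proposes. A *baseline* is an arbitrary sequence of actions $b_t$, fixed in advance and revealed with $x_t$. Policies may now depend on $b_t$, and $b$ denotes the policy that follows the baseline. All guarantees must hold for every baseline. The gains of the learner and of a policy are
$$W_k=\sum_{t\le k}\big(c_t(b_t)-c_t(a_t)\big),\qquad G_k(\pi)=\sum_{t\le k}\big(c_t(b_t)-c_t(\pi)\big).$$

Let $\Pi\cup\{b\}\subseteq\Pi^+$. A *$(B,r,R)$-test* for $(\Pi,\Pi^+)$ is a procedure with three properties:

- **(T1)** $\mathbb EW_\tau\ge-B$.
- **(T2)** If $G_k(\pi)<r$ for all $k$ and all $\pi\in\Pi^+$, it raises an alarm with probability at most $1/T$.
- **(T3)** If $G_k(\pi)\ge R$ for some $k$ and some $\pi\in\Pi$, it raises an alarm with probability at least $1-1/T$.

**Theorem 3 (Main theorem).** *Let $\Pi_1\subseteq\dots\subseteq\Pi_M$ be classes of policies that ignore the baseline, and let $B\ge1$. Suppose $\Pi_1$ has a $\rho_1$-learner. Suppose that for each $m\ge2$ some class $\Pi_m^+$ has a $\rho_m$-learner with $\rho_m\ge\sqrt T$, and there is a $(B,128\rho_m,R_m)$-test for $(\Pi_m,\Pi_m^+)$. Then one algorithm guarantees*
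$$\mathbb E\,\mathrm{Reg}(\pi)\le\begin{cases}2\rho_1+O(M^2\iota B),&\pi\in\Pi_1,\\ 2\rho_1+O\big(M^2\iota(B+R_m+\rho_m)\big),&\pi\in\Pi_m,\ m\ge2.\end{cases}$$

The regret against a class does not depend on the cost of learning any larger class.

### 6.1 Making a Test Pay for Its Alarm

A *self-financing $(B,r,R)$-test* for $\Pi$ is a procedure such that
$$\mathbb EW_\tau\ge r\Pr(\text{alarm})-B,\qquad \mathbb E\max_{k\le\tau}G_k(\pi)\le R\quad\text{for each }\pi\in\Pi. \tag{2}$$
We call $B$, $r$ and $R$ its cost, reward and threshold. In this subsection, sequences have at most $n\le T$ rounds. We start with a self-financing test that is as expensive as learning.

> **Algorithm 2 (Earn).** The inputs are a learner, a rate $p\in(0,1]$ and a target $h>0$. Start with $Z=0$. In each round, independently:
> 1. With probability $p/2$, give the round to the learner, play its action, and subtract the observed loss from $Z$.
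> 2. With probability $p/2$, play $b_t$ and add the observed loss to $Z$.
> 3. Otherwise, play $b_t$.
>
> Raise an alarm when $Z\ge h$.

**Lemma 2.** *Let $b\in\Pi$ and $\rho\ge\sqrt{pn}$. Suppose that, if Earn is never stopped, the learner's regret on its own rounds satisfies $\mathbb E\max_k\mathrm{Reg}'_k(\pi)\le\rho$ for each $\pi\in\Pi$. Then Earn is a self-financing $(4\rho,\ h,\ \frac2p(h+1+4\rho))$-test for $\Pi$. If $\frac p2G_k(\pi)\ge h+8\rho$ for some $k$ and $\pi\in\Pi$, it raises an alarm with probability at least $1/2$.*

*Proof.* Consider the run that is never stopped. In the three cases, the increment of $Z_k+\mathrm{Reg}'_k(\pi)$ is $c_t(a_t)-\ell_t(a_t)-c_t(\pi)$, $\ell_t(b_t)$ and $0$. Its conditional mean is $\frac p2(c_t(b_t)-c_t(\pi))$, and its conditional second moment is at most $9p/8$. Doob's inequality gives
$$\mathbb E\max_k\Big(\frac p2G_k(\pi)-Z_k\Big)\le\rho+3\sqrt{pn}\le4\rho. \tag{3}$$
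The threshold follows because $Z_k\le h+1$ for $k\le\tau$. The last claim follows from Markov's inequality. Finally, $Z_k-W_k$ is a martingale, so
$$\mathbb EW_\tau=\mathbb EZ_\tau\ge h\Pr(\text{alarm})-\mathbb E\max_k(-Z_k).$$
The last expectation is at most $4\rho$ by (3) with $\pi=b$. ∎

The next lemma is the key step. It replaces the cost of learning by the cost of testing.

**Lemma 3.** *Suppose there is a $(B,r,R)$-test for $(\Pi,\Pi^+)$ and a $\rho$-learner for $\Pi^+$, where $\sqrt n\le\rho\le r/128$. Then $\Pi$ has a self-financing $(KB+12,\ r/8,\ K(R+2)+r)$-test.*

*Proof.* Every algorithm is a $T$-learner, so we may assume $\rho\le T$. Draw $J$ from (1) and run the test with restarts. After its $J$-th alarm, run Earn with $p=1$ and $h=r/4$. The new procedure raises its alarm when Earn does. Let $P$ be the probability of this event.

Call a sequence good if some policy in $\Pi^+$ gains at least $r$ on one of its prefixes. Lemma 1 applies by (T2). On a good sequence, Earn raises an alarm with probability at least $1/2$, because $r/2\ge h+8\rho$. Hence $f\le2P$, and Earn is started with probability $Q\le4P+3/T$. By (T1) and Lemma 2,
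$$\mathbb EW_\tau\ge-KB+\frac r4P-4\rho Q\ge-KB-12+\Big(\frac r4-16\rho\Big)P\ge-KB-12+\frac r8P.$$

Now fix $\pi\in\Pi$. In each run of the test, apply (T3) to the shortest prefix on which $\pi$ gains $R$, if there is one. This shows that the maximal gain of $\pi$ during the run has expectation at most $R+2$. During Earn, it has expectation at most $2(h+1+4\rho)\le r$. The overall maximal gain is at most the sum of these maxima. ∎

### 6.2 Combining the Tests

To run $L$ tests *in parallel*, give each round to a uniformly random one and stop at the first alarm.

**Lemma 4.** *Suppose test $l\in[L]$ is a self-financing $(B,r_l,R_l)$-test for $\Pi_l$. Then the parallel run satisfies, for every $l$ and $\pi\in\Pi_l$,*
$$\mathbb EW_\tau\ge\sum_{l'}r_{l'}\Pr(\text{test $l'$ raises the alarm})-LB,\qquad \mathbb E\max_{k\le\tau}G_k(\pi)\le LR_l+2\sqrt{LT}.$$

*Proof.* Condition on the assignment, and let each test run on its own subsequence regardless of the others. These runs are independent. Conditioned also on all runs except run $l$, the rounds of test $l$ before any other alarm form a fixed sequence, to which (2) applies. Summing over $l$ gives the first claim.

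Let $G^l_k(\pi)$ be the gain of $\pi$ on the rounds of test $l$. We have just shown that $\mathbb E\max_{k\le\tau}G^l_k(\pi)\le R_l$. The process $G_k(\pi)-LG_k^l(\pi)$ is a martingale with variance at most $LT$, so Doob's inequality gives the second claim. ∎

> **Algorithm 3 (Master).** Start at level $i=1$. A stage at level $i$ uses a fresh learner for $\Pi_i$ and a fresh parallel run of the self-financing tests $i+1,\dots,M$. In each round:
> 1. Ask the learner for an action $b_t$, and then toss a fair coin.
> 2. On heads, play $b_t$ and give the feedback to the learner.
> 3. On tails, restore the learner to its state before the round. Give the round to the tests with baseline $b_t$, or play $b_t$ if $i=M$.
> 4. If test $j$ raises an alarm, start a stage at level $j$.

The coin keeps the proposals independent of the tests. A similar split is used by Zhang (2026).

**Lemma 5.** *Let $\Pi_1\subseteq\dots\subseteq\Pi_M$ ignore the baseline, and let $\Pi_m$ have a $\rho_m$-learner. Suppose each $\Pi_m$ with $m\ge2$ has a self-financing $(B,2\rho_m,R_m)$-test. Then for $\pi\in\Pi_m$, Algorithm 3 satisfies*
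$$\mathbb E\,\mathrm{Reg}(\pi)\le2\rho_1+M^2B+\mathbb I\{m\ge2\}\cdot2M\big(MR_m+2\sqrt{MT}\big).$$

*Proof.* Condition on the history before a stage at level $i$. The regret in the stage is $G(\pi)-W$, where both gains are measured against the proposals $b_t$.

Condition further on the coins, the learner's randomness and the outcomes in the heads rounds. These determine the proposals that would be made if the stage never ended. The tests then face a fixed sequence and a fixed baseline, so Lemma 4 applies. In particular,
$$\mathbb EW\ge\sum_{j>i}2\rho_j\Pr(\text{the next level is }j)-MB.$$

The coin in round $t$ is independent of $b_t$ and of whether $t$ belongs to the stage. Thus $\mathbb EG(\pi)$ is twice the expected gain of $\pi$ on heads, and also twice its expected gain on tails. If $i\ge m$, the gain on heads is the learner's regret, so $\mathbb EG(\pi)\le2\rho_i$. If $i<m$, Lemma 4 gives $\mathbb EG(\pi)\le2(MR_m+2\sqrt{MT})$.

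Sum over the stages, of which there are at most $M$. For each $i\ge2$, the term $2\rho_i\Pr(\text{level $i$ is visited})$ is cancelled by the reward from the preceding stage. ∎

*Proof of Theorem 3.* Apply Lemma 3 with $n=T$ and $r=128\rho_m$, which gives reward $16\rho_m$. A learner for $\Pi_m^+$, given a constant baseline, is a learner for $\Pi_m$. Now apply Lemma 5. ∎

### 6.3 Consequences for Contextual Bandits

Let $\Pi$ be finite, let $\alpha\ge A\log(|\Pi|T)$, and let $1\le\gamma\le\alpha$. We say that $\Pi$ has *complexity* $\alpha$ and *price* $\gamma$, with slack $\kappa\ge1$, if the following holds. For all $n\le T$ and $\lambda\ge\kappa\sqrt{\alpha n}$, there is a self-financing $(\kappa\gamma n/\lambda,\ \lambda,\ \kappa\lambda)$-test for $\Pi$ on sequences of at most $n$ rounds.

Let $\Pi^S$ consist of the policies that split $[T]$ into at most $S$ intervals and follow a member of $\Pi$ on each.

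**Theorem 4.** *Let $\Pi_1,\dots,\Pi_M$ ignore the baseline and have complexities $\alpha_m$, prices $\gamma_m$ and slack $\kappa$. For every $B\ge\sqrt T$, one algorithm guarantees, for all $m$, all $S$ and all $\pi\in\Pi_m^S$,*
$$\mathbb E\,\mathrm{Reg}(\pi)\le\mathrm{poly}(\iota,M,\kappa)\cdot\Big(B+\sqrt{\alpha_mST}+\frac{\gamma_mT}{B}\Big).$$

The proof is in Appendix E. There we also show that every finite class has price $\gamma=\alpha$ with constant slack (Lemma 6). Appendix F uses Lemma 3 to show that a fine net of $\mathrm{Lin}_d$ has complexity $O(d\iota)$ but price only $\sqrt d$, with slack $O(\iota^4)$. This holds on an event of probability at least $1-T^{-2}$ over the contexts.

**Corollary 1 (Linear policies).** *In the setting of Section 3, with contexts of dimension at most $T$, one algorithm has $\mathbb E\,\mathrm{SReg}=\widetilde O(\sqrt T)$ and expected regret $\widetilde O(\sqrt{SdT})$ against $\mathrm{Lin}_d^S$, for all $S$ and $d$.*

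*Proof.* Pad the contexts with zeros if needed. Apply Theorem 4 with $B=\sqrt T$ to the constant policies and to the classes $\mathrm{Lin}_d$, where $d\le T$ is a power of two or equals $T$. The exceptional contexts add $O(1)$. ∎

For $S=1$ this is optimal by Theorem 1. At $d=\sqrt T$, it gives regret $\widetilde O(T^{3/4})$, whereas the same static guarantee with high probability forces regret $\widetilde\Omega(T)$.

Next, let $\mu$ be any Markov chain on $N$ states, possibly inhomogeneous in time, and attach a policy to each state. A path $\omega$ defines the benchmark that follows the policy of state $\omega_t$ in round $t$.

**Corollary 2 (Hidden Markov benchmarks).** *Let $A\le T$ and $B\ge\sqrt{AT}$. One algorithm has $\mathbb E\,\mathrm{SReg}=\widetilde O(B)$ and, for every path $\omega$,*
$$\mathbb E\,\mathrm{Reg}(\omega)=\widetilde O\Big(B+\sqrt{AT\log\tfrac1{\mu(\omega)}}+\frac{AT\log(2N)}B\Big).$$

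*Proof.* Let $\Pi_1$ be the constant policies. Let $\Pi_2$ contain one policy for each path segment whose probability, given its first state, is at least $1/(NT)$. There are at most $NT$ such segments for each interval and first state, so $|\Pi_2|\le N^2T^3$.

Cut $\omega$ greedily into $S$ maximal segments of this kind. Each segment except the last, together with the next transition, has probability below $1/(NT)$. Hence $(S-1)\log(NT)\le\log(1/\mu(\omega))$. Apply Theorem 4 with $\gamma_2=\alpha_2=O(A\log(NT))$, and use $\sqrt{\alpha_2T}\le B+\alpha_2T/B$. ∎

Taking $N=A$ and a chain that resamples its arm with probability $1/T$ recovers $\widetilde O(\sqrt{SAT})$ for all $S$.

## 7 Conclusion

Against an oblivious adversary, a test for the advantage of a benchmark suffices for model selection in expectation. For static and dynamic regret, such a test is also necessary. With high probability or against an adaptive adversary, a test does not suffice. We have not proved a converse for general policy classes, where a learner may outperform the class itself. We also do not characterize what is achievable with high probability, and we have not optimized logarithmic factors or running time.

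## A Related Work

General adversarial model selection methods (Agarwal et al., 2017; Marinov and Zimmert, 2021; Pacchiano et al., 2022) trade regret $B$ against the small class for regret about $\rho^2/B$ against a class that alone admits regret $\rho$. Lemma 6 is this trade-off in our terminology. Its doubling argument follows the idea of Even-Dar et al. (2008) and Pacchiano et al. (2022).

Foster et al. (2019) used gap estimation for stochastic linear contextual bandits, with an estimator related to that of Kong and Valiant (2018). The pairwise statistic in Appendix F is of the same kind. What is new is that such a test can be used when the losses change arbitrarily.

Exponential threshold distributions are classical in ski rental (Karlin et al., 1994). Banerjee et al. (2024) use one to switch between two algorithms under full information. In Lemma 1, the growth rate is chosen so that early switches compensate for a late one.

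Randomly scheduled local exploration appears in Auer et al. (2019) and Wei and Luo (2021). Lemma 7 is closest to Zhang (2026), from whom we take the use of dyadic blocks with random sensitivities and accumulated credit. Hidden Markov priors over experts were studied under full information by Koolen and de Rooij (2008).

## B Standard Tools

**Doob's inequality.** A martingale $X_k$ in a Euclidean space satisfies $\mathbb E\max_{k\le n}\|X_k\|\le2\sqrt{\mathbb E\|X_n\|^2}$.

**Freedman's inequality** (Freedman, 1975). Suppose martingale differences are bounded by $y$ in absolute value, and their conditional variances sum to at most $v$. With probability at least $1-\delta$, all partial sums have absolute value at most $\sqrt{2v\log(2/\delta)}+y\log(2/\delta)$.

**Learners for finite classes.** For a known horizon $k$ and $N$ policies including the uniform one, EXP4.P has realized regret $O(\sqrt{Ak\log(N/\delta)})$ with probability $1-\delta$ (Beygelzimer et al., 2011). Apply this with $\delta=T^{-2}$ to each prefix padded with zero losses. Then pass to mean losses by Doob's inequality, and use the doubling trick. This gives one algorithm with
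$$\mathbb E\max_{k'}\mathrm{Reg}_{k'}(\pi)\le C\sqrt{Ak\log(|\Pi|T)} \tag{4}$$
for each $\pi\in\Pi$, on every sequence of $k\le T$ rounds.

## C Proof of Theorem 1

**The instance.** Let $\varepsilon=2^{-13}$. For an integer $n\in[d,T]$, put
$$\Delta=\varepsilon\beta^4\sqrt{d/n},\qquad H=\beta^2\Delta n=\varepsilon\beta^6\sqrt{dn}.$$
Draw $\theta$ uniformly from $\{\pm\beta/\sqrt d\}^d$ and let $f_t=\phi(\langle\theta,x_t\rangle)$. Arm 0 has loss $1/2$. Arm 1 has loss $(1-Y_t)/2$, where the $Y_t\in\{\pm1\}$ are conditionally independent with means $\Delta(f_t-\beta^2/4)$. All losses are drawn in advance, so this is a mixture of oblivious adversaries.

By symmetry, $\mathbb Ef_t=0$. Since $\phi(z)^2\ge z^2-z^4$, we have $\mathbb Ef_t^2\ge\beta^2-3\beta^4\ge\beta^2/2$. Hence the expected gain of $\pi_\theta$ over arm 0 in each round is
$$\tfrac\Delta4\big(\mathbb Ef_t^2-\beta^2/4\big)\ge\Delta\beta^2/16.$$

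**The first $n$ pulls reveal little.** Let $N_t$ count the pulls of arm 1. Let $\sigma$ be the round of the $n$-th pull, or $T$ if there is none. Let $\mathcal F_t$ contain the learner's random seed and its observations through round $t$, and put $\bar\theta_t=\mathbb E[\theta\mid\mathcal F_t]$.

A sign with mean $u$ has KL divergence at most $u^2$ from a fair sign. The chain rule therefore gives $I(\theta;\mathcal F_\sigma)\le4n\Delta^2$. The coordinates of $\theta$ are independent, so their mutual informations with $\mathcal F_\sigma$ sum to at most this amount. Pinsker's inequality gives $\mathbb E\|\bar\theta_\sigma\|^2\le8\beta^2n\Delta^2/d$. By Doob's inequality, $\mathbb E\max_{t\le\sigma}\|\bar\theta_t\|\le6\varepsilon\beta^5$.

Let $m_t=\mathbb E[f_t\mid\mathcal F_{t-1},x_t]$, and let $v_t$ be $\bar\theta_{t-1}$ rescaled to norm $\beta$ (or zero if $\bar\theta_{t-1}=0$). Then
$$|m_t|\le\frac{\|\bar\theta_{t-1}\|}\beta+(|\langle v_t,x_t\rangle|-1)_++\mathbb E\big[(|\langle\theta,x_t\rangle|-1)_+\mid\mathcal F_{t-1},x_t\big].$$
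By the sub-Gaussian tail bound, each of the last two terms has mean at most $2\beta^2e^{-1/(2\beta^2)}\le\varepsilon\beta^4/(2T)$. Thus $\mathbb E\sum_{t\le\sigma}a_t|m_t|\le7\varepsilon\beta^4n$.

Put $X_t=\mathrm{SReg}_t(0)=-\frac12\sum_{s\le t}a_sY_s$. Its increments have conditional means $a_t\Delta(\beta^2/8-m_t/2)$, and its martingale part has variance at most $n/4$ at time $\sigma$. So there is a random variable $\Xi\ge0$ with
$$X_t\ge\frac{HN_t}{8n}-\Xi\ \ \text{for all }t\le\sigma,\qquad \mathbb E\,\Xi\le3.5\varepsilon\beta^2H+\sqrt n\le4\varepsilon\beta^2H. \tag{5}$$
The last inequality uses $d\ge C\iota^8$. Let $q=\Pr(N_T\ge n)$.

**Case 1: $q\le\beta^2/32$ or $n=T$.** After $\sigma$, the learner gains at most $\Delta/2$ per round in conditional expectation. If $n=T$, there are no such rounds. By (5),
$$R\ge T\Delta\beta^2\Big(\frac1{16}-\frac1{64}-4\varepsilon\Big)\ge\frac{\varepsilon\beta^6}{32}\,T\sqrt{d/n}. \tag{6}$$
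Taking $n=T$ proves $R=\widetilde\Omega(\sqrt{dT})$.

**Case 2: $q>\beta^2/32$.** Markov's inequality gives $\Pr(\Xi\ge H/32)\le\beta^2/64$. So with probability at least $\beta^2/64$, both $N_T\ge n$ and $\Xi<H/32$ hold. On this event, $X_t>H/32$ in every round $t\le\sigma$ with $N_t\ge n/2$, and there are at least $n/2$ such rounds.

Let an oblivious adversary set both losses to $1/2$ after an independent uniform round. Then
$$\Pr(\mathrm{SReg}>H/32)\ge\frac{\beta^2n}{128T}.$$
An adaptive adversary does the same after round $\sigma$. By (5), it obtains
$$\mathbb E\,\mathrm{SReg}(0)\ge qH/8-4\varepsilon\beta^2H\ge\beta^2H/512.$$

**Choice of $n$.** For (b), set $\delta=0$. Take the least integer $n\ge d$ with $\beta^2H/512>B$ and $\beta^2n/(128T)>\delta$. Then $n=\widetilde O(\max\{d,B^2/d,\delta T\})$. If $n\le T$, the assumption on the static regret excludes Case 2, and (6) gives the claim. If $n>T$, the claim follows from (6) with $n=T$. ∎

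## D Proof of Theorem 2(b)

**The test.** Let $p=T/(2\rho^2)$, so that $Ap\le1/2$. Let $r=C\rho\iota$ for a large constant $C$, and put $h_j=(j+1)r$. Draw $J$ from (1).

Label each round independently. Each arm is the label with probability $p$. Each of $K$ independent copies of the given algorithm is the label with probability $p'=(1-Ap)/K$, and that copy then plays the round. In a round labelled $a$, we play $a$ unless it has been *retired*. If it has, a spare copy of the algorithm plays the round.

Let $\hat L_k(a)$ be the loss observed when playing $a$ in the rounds labelled $a$, divided by $p$. Let $\hat L^l_k$ be the loss observed by copy $l\in[K]$, divided by $p'$. Put
$$\hat\Gamma_k(a)=\hat L_k(a)-\min_l\hat L_k^l.$$
Retire $a$ when $\hat\Gamma_k(a)\ge h_J$. Raise an alarm when all arms are retired.

In the analysis, let the process continue after the alarm. The spare copy's feedback does not affect which rounds it receives. We may draw its outcomes from an independent table, so it too faces an oblivious subsequence. Each of the $K+1$ copies therefore has expected static regret at most $B$ and expected dynamic regret at most $\rho$.

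**Accuracy.** By Freedman's inequality, two statements hold with probability $1-1/(2T)$. First, each $\hat L_k(a)$ is within $O(\rho\iota)$ of $\sum_{t\le k}c_t(a)$ until $a$ is retired. Second, each $\hat L^l_k$ is within $O(\rho\iota)$ of
$$\sum_{t\le k}\min_ac_t(a)+\mathrm{DReg}^l_k/p',$$
where $\mathrm{DReg}^l_k\ge0$ is the dynamic regret of copy $l$.

Given the labels, the $K$ copies are independent. By Markov's inequality, one of them has dynamic regret at most $2\rho$, except with probability $2^{-K}\le1/(2T)$. So with probability $1-1/T$, we have $|\hat\Gamma_k(a)-\Gamma_k(a)|\le r/2$ for every arm through its retirement.

On this event, an alarm implies $\Gamma_\tau(a)\ge h_J-r/2\ge r$ for all $a$. Also, $\Gamma\ge h_J+r/2$ implies an alarm. Since $r\ge2\rho$, both alarm conditions hold with $R=(K+2)r=O(\rho\iota^2)$.

**Static regret.** Fix $J=j$. The value of $\Gamma_k(a)$ at the retirement of $a$, or at the end if $a$ is never retired, has expectation at most $h_j+r/2+2\le R$. The rounds not played by a copy therefore have expected dynamic regret at most
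$$D=ApR=O(AT\iota^2/\rho)=O(B\iota^2).$$
We bound $\mathbb E\,\mathrm{SReg}_\tau(a)$ in three cases.

1. If $\Gamma<h_j-r/2$, an alarm has probability at most $1/T$. Comparing with the continued process gives the bound $D+(K+1)B+1$.
2. If $\Gamma\ge h_j+r/2$, then $\Gamma_\tau(a)\ge r$ with probability at least $1/2$. The bound is $D+(K+1)\rho-r/2\le D-2(K+1)\rho$.
3. At most one index $j$ remains. For it, the dynamic regret gives the bound $D+(K+1)\rho$.

If the index in case 3 is $j\ge2$, then $j-1$ falls in case 2. Since $w_j=2w_{j-1}$, the terms in $\rho$ cancel when we average over $J$. If it is $j=1$, its term in $\rho$ contributes at most $K+1$. Hence $\mathbb E\,\mathrm{SReg}_\tau(a)=O(B\iota^2)$. ∎

## E Proof of Theorem 4

On sequences of at most $n$ rounds, the procedure that follows the baseline and never raises an alarm is self-financing. It has cost $0$, any reward, and threshold $n$. We call it the trivial test.

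**Lemma 6.** *Every finite class $\Pi$ has complexity and price $\alpha=A\log(|\Pi|T)$, with constant slack.*

*Proof.* By the trivial test, we may assume $\lambda<n$. By (4) and Jensen's inequality, Lemma 2 applies to $\Pi\cup\{b\}$ at any rate $p$, with $\rho=\sqrt{\alpha'pn}$ and $\alpha'=C\alpha$. Put $p_0=\alpha'n/\lambda^2$, which is at most $1$ for a large enough slack. Put $B_0=4\alpha'n/\lambda$, so that $1\le B_0\le4\lambda$.

Run Earn repeatedly. Run $i=0,1,\dots$ uses $p_i=\min\{1,4^ip_0\}$ and $h_i=2^{i+1}B_0$, and starts after the alarm of run $i-1$. Raise an alarm when the first run with $h_i\ge\lambda$ does.

Run $i$ has cost at most $2^iB_0$. For $i\ge1$, this equals the reward of run $i-1$. The sum telescopes to $\mathbb EW_\tau\ge\lambda\Pr(\text{alarm})-B_0$. Run $i$ has threshold at most $4h_i/p_i\le4h_i+32\lambda2^{-i}$, and the last $h_i$ is at most $8\lambda$. The thresholds therefore sum to $O(\lambda)$. ∎

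Fix $n\le T$ and split $[T]$ into at most $2T/n$ consecutive blocks of length $n$, the last possibly shorter. An *$s$-block policy* follows a member of $\Pi$ on each of at most $s$ blocks, and follows the baseline elsewhere.

**Lemma 7.** *Let $\Pi$ have complexity $\alpha$, price $\gamma$ and slack $\kappa$. Let $s\ge1$ and $r\ge2\kappa\sqrt{\alpha sT}$. Then the $s$-block policies have a self-financing $(3\kappa\gamma T/r,\ r/2,\ O(\kappa\iota^2r))$-test.*

*Proof.* By the trivial test, we may assume $r\le T$. Put
$$\lambda_0=\max\{\kappa\sqrt{\alpha n},\ 2\kappa\gamma T/r\}\in[1,r].$$
The *levels* are the numbers $r,r/2,r/4,\dots$ that are at least $\lambda_0$. There are at most $K$ of them, and the definition of price gives a local test for each.

Keep a credit $X$, initially $0$. At the start of a block, choose each level $\lambda<r$ with probability $(X+\lambda)/(4Kr)$, and choose level $r$ otherwise. Run the chosen test on the block. Whenever a local test raises an alarm, add its level to $X$. If then $X\ge r$, raise the alarm and stop. Otherwise, run the test of level $r$ on the rest of the block. Since $X<r$ at the start of a block, level $r$ is chosen with probability at least $1/2\ge(X+r)/(4Kr)$.

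*Cost and reward.* Let $X_{\rm end}$ be the final credit, which is the sum of the local rewards. The conditional expected cost of the local tests in a block is at most
$$\frac{\kappa\gamma n}r+\sum_\lambda\frac{X+\lambda}{4Kr}\cdot\frac{\kappa\gamma n}\lambda\le\frac{\kappa\gamma n}r\Big(\frac54+\frac X{2\lambda_0}\Big).$$
Sum over the blocks, using $X\le X_{\rm end}$ and $\lambda_0\ge2\kappa\gamma T/r$. This gives
$$\mathbb EW_\tau\ge\tfrac12\mathbb EX_{\rm end}-3\kappa\gamma T/r\ge\tfrac r2\Pr(\text{alarm})-3\kappa\gamma T/r.$$

*Threshold.* Fix an $s$-block policy. For one of its blocks $I$, let $v_I$ be its largest gain on a prefix of $I$, and put $u_I=\min\{v_I,2\kappa r\}$. At most two local tests cover the rounds of $I$ up to $\tau$. So, given that $I$ is reached, its expected contribution to the maximal gain is at most $u_I$.

Suppose $s'\le\min\{s,2T/n\}$ of these blocks have $v_I<4\kappa\lambda_0$. They contribute $O(\kappa r)$, because
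$$s'\lambda_0\le\kappa\sqrt{2\alpha sT}+2\kappa\gamma sT/r\le2r.$$

For any other block of the policy, let $\lambda_I$ be the largest level with $2\kappa\lambda_I\le u_I$. Then $u_I\le4\kappa\lambda_I$. By Markov's inequality, the test of level $\lambda_I$ raises an alarm on $I$ with probability at least $1/2$. The conditional expected increase of $\log(1+X)$ on $I$ is therefore at least
$$\frac{X+\lambda_I}{4Kr}\cdot\frac12\cdot\frac{\lambda_I}{1+X+\lambda_I}\ge\frac{\lambda_I}{16Kr}.$$
Since $X_{\rm end}\le2r$, these blocks contribute at most $64\kappa Kr\log(1+2r)$ in expectation. ∎

*Proof of Theorem 4.* In this proof, $\widetilde O$ also hides powers of $M$ and $\kappa$. For $k\in[K]$, let $S_{m,k}$ be the largest $S\in[T]$ with
$$\sqrt{\alpha_mST}+\gamma_mT/B\le2^kB.$$
Let $\mathcal C_k$ be the union of the classes $\Pi_m^{S_{m,k}}$ over those $m$ for which such an $S$ exists. These classes are nested. Since $|\Pi^S|\le(|\Pi|T)^S$, (4) gives a $\rho_k$-learner for $\mathcal C_k$ with $\rho_k=\widetilde O(2^kB)$.

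If $\mathcal C_k$ is empty, use the trivial test. Otherwise, run in parallel the tests of Lemma 7 for all these $m$ and all powers of two $n\le T$, with
$$s=2S_{m,k},\qquad r=\max\{4\rho_k,\ 3\kappa2^kB\}.$$
Each has reward at least $2\rho_k$. Each has cost at most $B$, because $\gamma_mT\le2^kB^2$.

Every interval is a disjoint union of dyadic blocks, with at most two of each length. The gain of a policy in $\Pi_m^S$ is therefore a sum of the gains of at most $K$ policies, one $2S$-block policy for each length. By Lemma 4, the parallel run is a self-financing $(MKB,\ 2\rho_k,\ \widetilde O(2^kB))$-test for $\mathcal C_k$.

Lemma 5 now gives regret $\widetilde O(2^kB)$ against $\mathcal C_k$. Given $m$ and $S\le T$, take the least $k$ that satisfies the displayed inequality. If there is none, the claimed bound exceeds $T$. ∎

## F Testing Linear Policies

We restrict the contexts to their first $d\le T$ coordinates. Call them *regular* if
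$$|\langle x_s,x_t\rangle|\le C\sqrt{d\iota}\ \ \text{for all }s\ne t,\qquad \sum_t\big(|\langle\theta,x_t\rangle|-\tfrac12\big)_+^2\le Cd\iota\ \ \text{for all }\|\theta\|\le25\beta. \tag{7}$$
Sequences with regular contexts form a model.

**Lemma 8.** *The contexts of Section 3 are regular with probability at least $1-T^{-2}$.*

*Proof.* Given $x_s$, the variable $\langle x_s,x_t\rangle$ is sub-Gaussian with variance proxy $d$. A union bound gives the first condition.

Fix $\|\theta\|\le25\beta=1/(8\sqrt\iota)$ and put $z_t=\langle\theta,x_t\rangle$. Then $\Pr(|z_t|>1/4)\le1/(2T^2)$ and $\mathbb Ee^{2z_t^2}\le2$. By Cauchy–Schwarz, $\mathbb E\exp((|z_t|-\frac14)_+^2)\le1+1/T$. Hence $\sum_t(|z_t|-\frac14)_+^2\ge u$ has probability at most $e^{1-u}$. Take a union bound over a net of radius $1/(4\sqrt d)$ and size at most $(9\sqrt d)^d$. Moving $\theta$ to the net changes each $z_t$ by at most $1/4$, which gives the second condition. ∎

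Let $\Pi^+$ consist of the policies that follow the baseline up to some time in $\{0,\dots,T\}$, and then follow some $\pi_\theta$ with $\|\theta\|\le25\beta$. Let $\Lambda=C\iota^3$ for a large constant $C$.

**Lemma 9.** *Let $\sqrt{2\Lambda dn}\le\lambda<n$. On regular sequences of at most $n$ rounds, there is a $(36\Lambda\sqrt d\,n/\lambda,\ \lambda,\ 10\lambda)$-test for $(\mathrm{Lin}_d,\Pi^+)$.*

*Proof.* The assumptions give $d\le\lambda/\Lambda$. Define
$$g_t=c_t(0)-c_t(1),\qquad U_k=\sum_{t\le k}(\tfrac12-b_t)g_t,\qquad V_k=\sum_{t\le k}g_tx_t,\qquad N_k=\tfrac\beta2\|V_k\|.$$
Since $(|z|-1)_+\le(|z|-\frac12)_+^2$, condition (7) bounds the effect of clipping. For $\|\theta\|\le25\beta$,
$$\big|G_k(\pi_\theta)-U_k-\tfrac12\langle\theta,V_k\rangle\big|\le Cd\iota\le\lambda. \tag{8}$$
So it suffices to estimate $U_k$ and the norm of $V_k$. The direction of $V_k$ is not needed.

**The test.** Put $\lambda_j=2^j\lambda$ for $j=0,1,\dots$, up to the first $j$ with $\lambda_j\ge n$. Each round independently receives label $j$ with probability
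$$p_j=\Lambda\sqrt d\,n/\lambda_j^2.$$
These probabilities sum to at most $1$. All labels start out live. In a round with a live label, play a uniformly random arm. Otherwise play $b_t$.

For a live label $j$, let $\hat g^j_t=2(1-2a_t)\ell_t(a_t)/p_j$ if round $t$ has label $j$, and $\hat g^j_t=0$ otherwise. Define
$$\hat U^j_k=\sum_{t\le k}(\tfrac12-b_t)\hat g_t^j,\qquad Q^j_k=\sum_{s,t\le k,\ s\ne t}\hat g_s^j\hat g_t^j\langle x_s,x_t\rangle,\qquad \hat N_k^j=\tfrac\beta2\sqrt{(Q_k^j)_+}.$$
After round $k$, retire every label with $\hat U_k^j\le-17\lambda_j$. Then raise an alarm if some live label satisfies
$$\hat U_k^j-\min_{k'\le k}\hat U^j_{k'}\ge3\lambda_j\qquad\text{or}\qquad\hat N^j_k\ge2\lambda_j.$$

**Accuracy.** For the analysis, define the estimates at all times as if no label were retired and no alarm were raised. Fix $j$ and $k$. The errors $\eta_t=\hat g_t^j-g_t$ are independent and centered, with $|\eta_t|\le3/p_j$ and $\mathbb E\eta_t^2\le4/p_j$. Put
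$$u=\sqrt{n\iota/p_j}=\lambda_jd^{-1/4}\sqrt{\iota/\Lambda}.$$
Since $\lambda_j<2n$, we have $\iota/p_j\le u$ and $\sqrt d\,\iota/p_j\le2\lambda_j\iota/\Lambda$. We apply Freedman's inequality repeatedly with $\delta=(2T)^{-6}$. First, $|\hat U_k^j-U_k|\le Cu\le\lambda_j$. Next,
$$Q_k^j-\|V_k\|^2=-\sum_tg_t^2\|x_t\|^2-2\sum_t\eta_tg_t\|x_t\|^2+2\sum_t\eta_t\langle x_t,V_k\rangle+2\sum_t\eta_t\sum_{s<t}\eta_s\langle x_s,x_t\rangle,$$
where $t$ ranges over $[k]$. We bound the four terms in absolute value.

1. The first is at most $dn\le\lambda_j^2/\Lambda$.
2. The second is at most $Cdu\le C\lambda_j^2/\Lambda$.
3. By (7) and $d\le n$, we have $\sum_t\langle x_t,V_k\rangle^2\le C\iota^2n\|V_k\|^2$. Also $|\langle x_t,V_k\rangle|\le\sqrt d\|V_k\|$. The third term is thus at most $C\|V_k\|\lambda_j\iota^{3/2}/\sqrt\Lambda$.
4. By (7) and Freedman's inequality, each inner sum is at most $C\sqrt{d\iota}\,u$. Truncate the inner sums at this value and apply the inequality again. The fourth term is at most $C\sqrt{d\iota}\,u^2=C\lambda_j^2\iota^{3/2}/\Lambda$.

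By the choice of $\Lambda$, the total is at most $\frac12(\lambda_j\|V_k\|+\lambda_j^2)$. Considering $\|V_k\|\ge\lambda_j$ and $\|V_k\|<\lambda_j$ separately gives $|\sqrt{(Q_k^j)_+}-\|V_k\||\le\lambda_j$. By a union bound, with probability at least $1-1/T$,
$$|\hat U^j_k-U_k|\le\lambda_j\quad\text{and}\quad|\hat N^j_k-N_k|\le\lambda_j\qquad\text{for all }j,k. \tag{9}$$

**Property (T1).** Let $\sigma_j$ be the earlier of $\tau$ and the retirement of label $j$. By optional stopping, the rounds with label $j$ have expected gain $p_j\mathbb E\hat U^j_{\sigma_j}$. The increments of $\hat U^j$ are at most $1/p_j\le\lambda_j$ in absolute value, so this gain is at least $-18p_j\lambda_j$. Summing over $j$ gives the stated cost.

**Property (T2).** Assume (9). An alarm of the first kind gives $U_k-U_{k'}\ge\lambda$ for some $k'\le k$. This is the gain of the policy that follows the baseline through round $k'$ and then uses $\theta=0$. An alarm of the second kind gives $N_k\ge\lambda_j$ and $U_k\ge-18\lambda_j$. By (8), the choice $\theta=25\beta V_k/\|V_k\|$ then gains at least $7\lambda_j-\lambda\ge\lambda$.

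**Property (T3).** Assume (9), and suppose there is no alarm through round $k$. The largest label is still live, because $|U_{k'}|\le n/2$ at all times. Let $j$ be the smallest live label. Then $N_k\le3\lambda_j$, and $U_k\le U_{k'}+5\lambda_j$ for all $k'\le k$.

If $j=0$, take $k'=0$ to get $U_k+N_k\le8\lambda$. If $j\ge1$, let $k'$ be the round in which label $j-1$ was retired. Then $U_{k'}\le-16\lambda_{j-1}=-8\lambda_j$, so $U_k+N_k\le0$. In both cases, (8) shows that every policy in $\mathrm{Lin}_d$ has gain at most $9\lambda$. ∎

**The price of $\mathrm{Lin}_d$.** Rounding $\theta$ to a net of radius $1/(T\sqrt d)$ changes each cumulative loss by at most $1$. The net has logarithmic size $O(d\iota)$, so we may take $\alpha=Cd\iota$. By (4), $\Pi^+$ has an $O(\sqrt{dn\iota})$-learner on sequences of at most $n$ rounds.

Let $\kappa=C\iota^4$ and $\lambda\ge\kappa\sqrt{\alpha n}$. If $8\lambda\ge n$, use the trivial test. Otherwise, apply Lemma 9 with $8\lambda$ in place of $\lambda$, and then apply Lemma 3. The result is a self-financing $(\kappa\sqrt d\,n/\lambda,\ \lambda,\ \kappa\lambda)$-test. On regular contexts, the net of $\mathrm{Lin}_d$ therefore has complexity $O(d\iota)$, price $\sqrt d$ and slack $O(\iota^4)$, as used in Corollary 1.
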